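# Quantum Speedups for Shapley and Banzhaf Interactions, and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude estimation finds a Shapley value with quadratically fewer queries than Monte Carlo sampling. We ask how much of this speedup survives when an explanation must list the interactions of all groups of $k\ge 2$ among $n$ features. We fix $k$, take value functions in $[0,1]$, and require a small additive error $\epsilon$ on every entry. For every index whose weights are a mixture of binomial weights, we determine the quantum query complexity up to polylogarithmic factors and a constant factor in $\epsilon$. For the Banzhaf index and the top-order Faith-Shap index it is $\tilde\Theta(\min\{n^{(k-1)/2}/\epsilon,\ \epsilon^{-2+1/k}\})$, against $\tilde\Theta(\epsilon^{-2})$ classically. For the Shapley interaction index and the top-order Shapley–Taylor index it is $\tilde\Theta(\min\{n^{k-1}/\epsilon,\ \epsilon^{-k}\})$, which classical sampling matches once $n\ge 1/\epsilon$.

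## 1 Introduction

Post-hoc explanations describe the decisions of a model whose inner workings cannot be inspected. The most common ones treat the input features as players in a cooperative game and report their Shapley values [1]. One number per feature cannot show that two features matter only together, or that either can replace the other. Interaction indices supply this information by scoring groups of features. Three extensions of the Shapley value are in wide use, along with an extension of the Banzhaf value [2, 3, 4].

Burge, Barbeau and Garcia-Alfaro [5] estimate one Shapley value to error $\epsilon$ with $O(1/\epsilon)$ quantum queries, where sampling takes $O(1/\epsilon^2)$. They write the Shapley weights as a mixture of binomial weights, prepare that mixture, and apply amplitude estimation. Each of the four interaction indices is such a mixture, so their method also estimates any single interaction.

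A complete explanation of order $k$, however, has $\binom nk$ entries. Classical samples can be reused for every entry, while amplitude estimation must start again for each one. It is therefore unclear whether any speedup remains, and whether the choice of mixture matters.

This paper answers both questions for bounded games and fixed $k\ge2$, up to polylogarithmic factors. Consider pairs of features, with $n\ge1/\epsilon$. All four indices then cost $\epsilon^{-2}$ classical queries. The quantum cost is $\epsilon^{-3/2}$ for Banzhaf and Faith-Shap, and it remains $\epsilon^{-2}$ for Shapley and Shapley–Taylor. No mixture does better than $\epsilon^{-3/2}$. These are cases of one formula, which depends on how much weight the mixture gives to nearly empty and nearly full coalitions. All our bounds count queries, not gates.

Section 2 gives the background, and Section 3 the classical baseline. Sections 4 and 5 present the quantum algorithms, and Section 6 the lower bound. Section 7 works out the standard indices. Section 8 discusses related work, and Section 9 concludes. The appendices contain the remaining proofs and the error analysis.

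## 2 Background

Throughout, $k\ge2$ is fixed and constants may depend on it. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\epsilon)$, with exponents that may depend on $k$.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $F$, $V$ | The $n$ players and the value function |
| $\mu_p$ | Law of a coalition containing each player independently with probability $p$ |
| $I_p$, $I_\rho$ | Interaction indices (Definition 2) |
| $\mathsf Q_\rho$, $\mathsf C_\rho$ | Quantum and classical query complexity (Definition 3) |
| $\tau$, $\Gamma_\rho$ | Endpoint mass and cost function (Definition 4) |

**Definition 1 (Game).** A *game* is a function $V:\mathcal P(F)\to[0,1]$. Its multilinear extension [6] is $\bar V:[0,1]^n\to[0,1]$. For disjoint $S$ and $T$, let
$$\Delta_TV(S)=\sum_{L\subseteq T}(-1)^{|T\setminus L|}V(S\cup L).$$

This is the normalized value function of [5], so $V(\emptyset)$ need not be zero.

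**Definition 2 (Interaction index).** Let $I_p(V,T)=\partial_T\bar V(p,\dots,p)$. For a probability measure $\rho$ on $[0,1]$ and $|T|=k$, let
$$I_\rho(V,T)=\int I_p(V,T)\,d\rho(p)=\sum_{S\subseteq F\setminus T}\gamma_\rho(|S|)\,\Delta_TV(S),\qquad \gamma_\rho(s)=\int p^s(1-p)^{n-k-s}\,d\rho(p).$$

These are the cardinal-probabilistic indices of [7]. The Shapley interaction index has uniform $\rho$, and the Banzhaf index has a point mass at $1/2$ [2]. The order-$k$ terms of the Shapley–Taylor [3] and Faith-Shap [4] explanations of maximum order $k$ have $\rho=\mathrm{Beta}(1,k)$ and $\rho=\mathrm{Beta}(k,k)$, respectively. We use these two names for the top-order terms only.

Taylor expansion of $\bar V$ gives
$$V(S)=\sum_{T\subseteq F}I_p(V,T)\prod_{j\in T}(\mathbf 1_{j\in S}-p).\tag{1}$$
The terms are orthogonal in $L^2(\mu_p)$. We write $V_p^{=k}$ for the sum of those with $|T|=k$.

**Definition 3 (Queries).** As in [5], the oracle $U_V$ rotates a utility qubit by the angle $\arcsin\sqrt{V(S)}$, so that
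$$U_V|S\rangle|0\rangle=|S\rangle\big(\sqrt{1-V(S)}\,|0\rangle+\sqrt{V(S)}\,|1\rangle\big).$$
A quantum query applies $U_V$ or its inverse, possibly controlled. A classical query to $S$ returns a fresh bit of mean $V(S)$. Let $\mathsf Q_\rho(n,\epsilon)$ and $\mathsf C_\rho(n,\epsilon)$ be the least numbers of quantum and classical queries that suffice, for every game, to estimate all $\binom nk$ values $I_\rho(V,T)$ simultaneously within $\epsilon$, with probability at least $2/3$.

Taking coordinatewise medians of $O(\log(1/\zeta))$ runs lowers the failure probability to $\zeta$. We do this without further comment.

**Definition 4 (Cost function).** Let $\tau(p)=\rho\{x:\min(x,1-x)\le p\}$. Call $p$ *$\epsilon$-admissible* if $1/n\le p\le1/2$ and $\tau(p)\ge\epsilon$. Define
$$\Gamma_\rho(n,\epsilon)=\sup_{p\ \epsilon\text{-admissible}}\ \frac{\tau(p)}{p^k\,\epsilon}\,\min\Big\{np,\ \Big(\frac{\tau(p)}{\epsilon}\Big)^{2/k}\Big\}^{(k-1)/2}.$$

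Our algorithms only need a *probability oracle*. This is a unitary, controlled by $S$ and applied to zeroed ancillas, after which a designated qubit reads one with probability $V(S)$. A game $W$ is *derived* from $V$ if a known randomized procedure produces a bit of mean $W(S)$ from one classical query to $V$. Running that procedure coherently gives a probability oracle for $W$ at the cost of one query.

We use two known facts.

**Fact 1** ([8, Section 4.2]). Given a probability oracle for $W$, the map $|S\rangle\mapsto e^{itW(S)}|S\rangle$ can be implemented to error $\zeta$ with $O\big((1+|t|)\log((2+|t|)/\zeta)\big)$ calls.

**Fact 2** ([9, Chapter 9]). A polynomial $P$ of degree at most $d$ in independent uniform signs satisfies $\mathbb EP^4\le9^d(\mathbb EP^2)^2$. For $s\ge(2e)^{d/2}$, it also satisfies $\Pr[|P|>s\|P\|_2]\le\exp(-\frac d{2e}s^{2/d})$.

## 3 Classical Estimation of Interactions

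### 3.1 A Voting Game

The guiding example of [5] has three voters with weights $3,2,1$ and quota $4$. Its multilinear extension is $z_1z_2+z_1z_3-z_1z_2z_3$. Hence $I_p(V,\{1,2\})=I_p(V,\{1,3\})=1-p$ and $I_p(V,\{2,3\})=-p$.

The Shapley interactions are $1/2$, $1/2$ and $-1/2$. They show that the large voter needs a partner and that the two small voters are substitutes. The Shapley values $2/3,1/6,1/6$ do not say this.

### 3.2 Monte Carlo Baseline

Both the classical and the quantum algorithms treat one dyadic range of $p$ at a time.

**Lemma 1.** Let $n\ge2k$, $0<\epsilon\le1/2$ and $\epsilon'=\epsilon/2^{k+1}$. Estimating all $I_\rho(V,T)$ within $\epsilon$ reduces to $O(\log n)$ tasks. Each has an $\epsilon'$-admissible $p$, a derived game $W$, and accuracy $\eta=\epsilon'/(2\tau(p)\log_2n)$. It is of one of two kinds:

- **(a)** Estimate all $I_p(W,T)$ within $\eta$.
- **(b)** With $p<2/n$, estimate all $I_{\rho'}(W,T)$ within $\eta$, for a known probability measure $\rho'$.

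*Proof.* See Appendix A. ∎

In task (b), each index is an affine function, with slope $2^k$, of the mean of a one-query bit. We estimate the $\binom nk=O(p^{-k})$ indices separately. This takes $\tilde O(p^{-k}\eta^{-2})$ classical queries, or $\tilde O(p^{-k}\eta^{-1})$ quantum queries by amplitude estimation [10].

**Proposition 1.** For $n\ge2k$ and $0<\epsilon\le1/8$,
$$\Omega(\epsilon^{-2})\le\mathsf C_\rho(n,\epsilon)\le\tilde O\Big(\sup_{p\ \epsilon'\text{-admissible}}\frac{\tau(p)^2}{p^k\epsilon^2}\Big).$$

*Proof.* For task (a), draw $S\sim\mu_p$ and a bit $b$ of mean $W(S)$. By (1), the variable
$$b\prod_{j\in T}\frac{\mathbf 1_{j\in S}-p}{p(1-p)}$$
has mean $I_p(W,T)$ and second moment at most $(2/p)^k$. The same samples serve every $T$, so medians of means need $\tilde O(p^{-k}\eta^{-2})$ queries.

For the lower bound, the games $\frac12\pm2\epsilon\mathbf 1_{T\subseteq S}$ have index $\pm2\epsilon$ at $T$. Each query contributes $O(\epsilon^2)$ to the relative entropy between their transcripts. ∎

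## 4 Quantum Algorithm for Banzhaf Interactions

The algorithm isolates the degree-$k$ part of the game, writes it into phases, and measures the player qubits individually. We call an error *negligible* if it can be made smaller than any fixed power of $\epsilon/n$ at polylogarithmic cost.

**Lemma 2.** For $1\le j\le D$, there is a finitely supported signed measure $\nu_j$ on $[0,1/2]$, of total variation $\|\nu_j\|\le(2D)^{2j}$, such that $\int\lambda^id\nu_j=\mathbf 1_{i=j}$ for $0\le i\le D$.

*Proof.* On $[0,1/2]$, Markov's inequality for polynomials gives $\|q'\|_\infty\le4D^2\|q\|_\infty$ when $\deg q\le D$. So the functional $q\mapsto q^{(j)}(0)/j!$ has norm at most $(4D^2)^j$. By the Hahn–Banach and Carathéodory theorems, it is a finite combination of point evaluations with at most that total variation. ∎

We always take $D$ to be a large constant times $\log(n/\epsilon)$.

**Lemma 3.** For every game $V$ and $0<p<1$, there is a function $\Psi$ such that $\frac12+\Psi/(2\|\nu_k\|)$ is a game derived from $V$, and $\|\Psi-V_p^{=k}\|_{L^2(\mu_p)}$ is negligible.

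*Proof.* Form $S'$ from $S$ by independently keeping each player's status with probability $\lambda$, and otherwise redrawing it according to $\mu_p$. Let $\mathcal N_\lambda V(S)=\mathbb EV(S')$. This operator multiplies the $T$-term of (1) by $\lambda^{|T|}$.

Set $\Psi=\int\mathcal N_\lambda V\,d\nu_k(\lambda)$. The degree-$k$ terms are preserved, and the other terms of degree at most $D$ vanish. The rest are multiplied by at most $\|\nu_k\|2^{-D}$ in absolute value. Orthogonality bounds the error by the same quantity.

To obtain the derived game, draw $\lambda$ from $|\nu_k|/\|\nu_k\|$ and let $\sigma$ be the sign of its mass. Query $S'$ to get a bit $b$, and output one with probability $(1+\sigma b)/2$. ∎

Now take $p=1/2$ and label coalitions by $x\in\{\pm1\}^n$, with $x_j=1$ for members. Writing $x^T=\prod_{j\in T}x_j$, we have
$$P(x):=V_{1/2}^{=k}(x)=\sum_{|T|=k}c_Tx^T,\qquad c_T=2^{-k}I_{1/2}(V,T),\qquad\sum_Tc_T^2\le1.$$
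Given known estimates $\tilde c_T$, define the *residual* and its $i$th *row* by
$$R(x)=\sum_T(c_T-\tilde c_T)x^T,\qquad R_i(x)=\sum_{T\ni i}(c_T-\tilde c_T)x^{T\setminus\{i\}}.$$

For $|t|$ polynomial in $n/\epsilon$, we can prepare
$$|\psi_t\rangle=2^{-n/2}\sum_xe^{-itR(x)/2}|x\rangle$$
to negligible error with $\tilde O(1+|t|)$ queries. Indeed, Fact 1 implements the phase of $\Psi$, and the known part of the phase is free. Replacing $P$ by $\Psi$ moves the state by at most $|t|\,\|\Psi-P\|_2$.

Let $X,Y,Z$ be the Pauli matrices in the basis $|{+1}\rangle,|{-1}\rangle$. Given the other coordinates, qubit $i$ has relative phase $tR_i(x)$. Hence, for $i\notin J$,
$$\langle X_i\rangle=\mathbb E_x\cos(tR_i(x)),\qquad\Big\langle Y_i\prod_{j\in J}Z_j\Big\rangle=\mathbb E_x\big[x^J\sin(tR_i(x))\big].\tag{2}$$
The first quantity detects large rows. The second reveals the coefficients of small rows, magnified by $t$.

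**Lemma 4.** Let $\tilde c=0$ and $0<r\le1$. With $\tilde O(1/r)$ queries, one can find a set $H$ of $O(r^{-2})$ players that contains every $i$ with $\|R_i\|_2\ge r$.

**Lemma 5.** Let $0<\delta\le r$. With $\tilde O((r+r^2)/\delta^2)$ queries, one can output a number for each pair $(i,T)$ with $i\in T$, which is within $\delta$ of $c_T-\tilde c_T$ whenever $\|R_i\|_2\le r$.

In both lemmas, the parameters and their inverses are at most polynomial in $n/\epsilon$, and the failure probability is negligible. The proofs are in Appendix B.

> **Quantum Algorithm for Banzhaf Interactions**
>
> **Input:** A probability oracle for $V$ and an error $\epsilon$. Put $\delta=2^{-k}\epsilon$ and $r=\delta^{1/k}$. If $n\le r^{-2}$, set $H=F$ and go to Step 3.
>
> **Step 1:** Find $H$ by Lemma 4.
>
> **Step 2:** Apply Lemma 5 with $\tilde c=0$ and parameters $r,\delta$. For each $T\not\subseteq H$, keep the estimate from one row $i\in T\setminus H$.
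>
> **Step 3:** Pass to the derived game on $H$ in which the other players join independently with probability $1/2$. Starting from $\tilde c=0$, use Lemma 5 repeatedly to halve the maximum error, until it is at most $\delta$.
>
> **Output:** The estimated coefficients, multiplied by $2^k$.

**Theorem 1.** For $n\ge k$ and $0<\epsilon\le1/2$, all order-$k$ Banzhaf interactions can be estimated within $\epsilon$ with
$$\tilde O\big(\epsilon^{-1}\min\{n,\epsilon^{-2/k}\}^{(k-1)/2}\big)$$
calls to a probability oracle.

*Proof.* Steps 1 and 2 are run only when $n>\delta^{-2/k}$. They settle every $T\not\subseteq H$ at cost $\tilde O(r/\delta^2)=\tilde O(\delta^{-2+1/k})$.

In Step 3, averaging over the other players preserves $c_T$ for $T\subseteq H$. The initial errors are at most one. If they are at most $2\delta'$, then every residual row has norm at most $2\delta'|H|^{(k-1)/2}$. Lemma 5 reduces the errors to $\delta'$ at cost
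$$\tilde O\big(|H|^{(k-1)/2}/\delta'+|H|^{k-1}\big).$$
Since $|H|=O(\min\{n,\delta^{-2/k}\})$, we have $|H|^{(k-1)/2}=O(1/\delta)$. The $O(\log(1/\delta))$ rounds therefore cost $\tilde O(|H|^{(k-1)/2}/\delta)$ in total. ∎

## 5 Quantum Algorithm for General Interaction Indices

Fact 2 deteriorates for strongly biased coalitions, so we reduce to the unbiased case. The reduction rests on the observation that the order-$k$ interactions of a degree-$k$ polynomial do not depend on $p$.

**Lemma 6.** Let $1/n\le p\le1/2$ and $0<\eta\le1/2$. All $I_p(V,T)$ can be estimated within $\eta$ with
$$p^{-k}\eta^{-1}\min\{np,\eta^{-2/k}\}^{(k-1)/2}\cdot\mathrm{polylog}(n/\eta)$$
calls to a probability oracle.

*Proof.* Here $\eta$ plays the role of $\epsilon$. Take $\Psi$ from Lemma 3, with error $\zeta$. Draw $O(p^{-k}\log(n/\eta))$ independent sets $U\sim\mu_{2p}$. Except with negligible probability, every $k$-set lies in one of them, and each has size $O(np+\log(n/\eta))$.

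A uniform subset of a random $U$ has law $\mu_p$. So the mean square of $\Psi-V_p^{=k}$ over the subsets of $U$ has expectation at most $\zeta^2$. By Markov's inequality, it is at most $\zeta$ for all the sets drawn, except with negligible probability.

For $T\subseteq U$, the function $\Delta_TV_p^{=k}$ is the constant $I_p(V,T)$. By Cauchy–Schwarz, the Banzhaf interaction of $T$ in the restriction of $\Psi$ to subsets of $U$ is therefore within $2^k\sqrt\zeta\le\eta/2$ of $I_p(V,T)$. Apply Theorem 1 to each restriction of $\frac12+\Psi/(2\|\nu_k\|)$, with accuracy $\eta/(4\|\nu_k\|)$. ∎

**Theorem 2.** For every $\rho$, $n\ge2k$ and $0<\epsilon\le1/2$,
$$\mathsf Q_\rho(n,\epsilon)=\tilde O\big(\Gamma_\rho(n,\epsilon/2^{k+1})\big).$$

*Proof.* Apply Lemma 1. Solve tasks (a) by Lemma 6 and tasks (b) by amplitude estimation. Since $1/\eta=\tilde O(\tau(p)/\epsilon')$, each task costs $\tilde O$ of the term for its $p$ in $\Gamma_\rho(n,\epsilon')$. ∎

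## 6 Quantum Lower Bound

We hide a vector $w\in\mathbb R^N$ in a game. As a function of $w$, the final state of a short computation is nearly band-limited, so it cannot locate $w$ precisely. We then choose the game so that its interactions reveal $w$.

### 6.1 An Uncertainty Principle for Queries

Let $h(z)=\sin(\sin z)$. Given a map $\phi:\mathcal P(F)\to\mathbb R^N$, define
$$V_w(S)=\tfrac12+\tfrac12h\big(\langle w,\phi(S)\rangle\big),\qquad\omega=\mathbb E\max_S|\langle G,\phi(S)\rangle|,\tag{3}$$
where $G$ is a standard Gaussian vector.

Fix a real, even Schwartz function $u$ with $\int u^2=1$ and with Fourier transform supported in $[-1,1]$. For $\eta>0$, let $u_\eta(w)=\prod_{a=1}^N\eta^{-1/2}u(w_a/\eta)$, and draw $w$ with density $u_\eta^2$. Its coordinates are independent and symmetric, and have all moments.

**Lemma 7.** Suppose that an algorithm makes $Q$ queries to $U_{V_w}$ and outputs $\hat w$ with $\|\hat w-w\|_1\le\eta N/36$, with probability at least $1/2$ over $w$ and the measurement. Then $4Q\eta\omega\ge N$.

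*Proof.* The oracle rotates by the angle $\pi/4+\frac12\sin\langle w,\phi(S)\rangle$, which lies in $(0,\pi/2)$. Expand each query as a power series in the sine. The term of degree $d$ has norm at most $2^{-d}/d!$. Its entries are trigonometric sums in $w$ with frequencies in $dK_0$, where $K_0=\mathrm{conv}\{\pm\phi(S)\}$.

In the final state $\psi(w)$, the part of total degree $j$ therefore has norm at most $(Q/2)^j/j!$. The parts with $j>4Q$ have total norm at most $\sum_{j\ge5}(e/8)^j<0.01$. Dropping them leaves a vector $\tilde\psi(w)$ with frequencies in $4QK_0$.

For each outcome $z$ of the final basis measurement, put $a_z(w)=u_\eta(w)\langle z|\tilde\psi(w)\rangle$. Then $\sum_z\|a_z\|_2^2\le1.01^2$. The Fourier transform of $a_z$ is supported in
$$K=4QK_0+[-1/\eta,1/\eta]^N.$$
Fourier inversion and Cauchy–Schwarz give $|a_z(w)|^2\le(2\pi)^{-N}\mathrm{vol}(K)\|a_z\|_2^2$.

Outcome $z$ is successful when $w$ lies in an $\ell_1$ ball $E_z$, whose volume is $v=(\eta N/18)^N/N!\le(e\eta/18)^N$. The triangle inequality in $L^2$ yields
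$$\sqrt{1/2}\le0.01+\Big(\sum_z\int_{E_z}|a_z|^2\Big)^{1/2}\le0.01+1.01\Big(\frac{v\,\mathrm{vol}(K)}{(2\pi)^N}\Big)^{1/2}.$$
Thus $v\,\mathrm{vol}(K)/(2\pi)^N\ge1/3$, and its $N$th root is also at least $1/3$.

Urysohn's inequality [11, Chapter 1] states that
$$\Big(\frac{\mathrm{vol}\,K}{\mathrm{vol}\,B_2^N}\Big)^{1/N}\le\frac{\mathbb E\sup_{\xi\in K}\langle G,\xi\rangle}{\mathbb E\|G\|_2}.$$
The numerator on the right is at most $4Q\omega+N/\eta$. Also $(\mathrm{vol}\,B_2^N)^{1/N}\le\sqrt{2\pi e/N}$ and $\mathbb E\|G\|_2\ge\sqrt{N/2}$. Hence $\mathrm{vol}(K)^{1/N}\le6(4Q\omega/N+1/\eta)$, and
$$\frac13\le\frac{e}{6\pi}\Big(1+\frac{4Q\eta\omega}N\Big).$$
Since $e<\pi$, the claim follows. ∎

### 6.2 Games Whose Interactions Reveal the Hidden Vector

Take integers $m\ge k$ and $g\ge1$ with $2gm\le n$. Form $m$ groups, each consisting of $g$ pairs of players. Pair $j$ has members $j^+$ and $j^-$. All other players are null.

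Let $y_j(S)=\pm1$ if $j^\pm$ is the only member of $S$ in its group, and let $y_j(S)=0$ otherwise. Index the coordinates of $w$ by the sets $A$ of $k$ pairs from distinct groups, and put $\phi_A(S)=\prod_{j\in A}y_j(S)$.

At most $m$ of the $y_j$ are nonzero. So $\|\phi(S)\|_2\le m^{k/2}$, and $\phi$ takes at most $(2g+1)^m$ values. The usual bound on a maximum of Gaussians gives
$$N=\binom mkg^k\ge\Big(\frac{mg}k\Big)^k,\qquad\omega\le2m^{(k+1)/2}\sqrt{\ln(2g+1)}.\tag{4}$$

To read off $w_A$, we use a signed sum of $2^k$ interactions. Define
$$\Sigma_A=\sum_{s\in\{\pm1\}^A}s^A\,I_\rho\big(V_w,\{j^{s_j}:j\in A\}\big),\qquad\beta=\int(1-x)^{2k(g-1)}d\rho(x).$$

**Lemma 8.** If $\beta>0$ and $\theta:=\eta m^{k/2}\le1$, then for every $A$,
$$\mathbb E_w\Big|\frac{\Sigma_A}{2^{k-1}\beta}-w_A\Big|=O(\theta\eta).$$

*Proof.* See Appendix C. ∎

**Theorem 3.** There is a constant $C$, depending only on $k$, such that for every $\rho$, $n\ge2k$ and $0<\epsilon\le1/C$,
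$$\mathsf Q_\rho(n,\epsilon)=\Omega\Big(\frac{\Gamma_\rho(n,C\epsilon)}{\sqrt{\log n}}\Big)\quad\text{and}\quad\mathsf Q_\rho(n,\epsilon)=\Omega\big(\min\{n^{(k-1)/2}/\epsilon,\ \epsilon^{-2+1/k}\}\big).$$

*Proof.* Fix a $C\epsilon$-admissible $p$ and write $\tau=\tau(p)$. Complementing coalitions shows that $\mathsf Q_\rho$ is unchanged when $\rho$ is reflected about $1/2$. We may thus assume $\rho([0,p])\ge\tau/2$. Set
$$m_0=\min\{np,(\tau/(C\epsilon))^{2/k}\},\qquad m=\max\{k,\lfloor m_0\rfloor\},\qquad g=\lfloor\min\{1/p,\ n/(2m)\}\rfloor.$$
Since $1\le m_0\le n/2$, we have $m_0/2\le m\le km_0$ and $m\le n/2$. It follows that $g\ge1$, $2gm\le n$ and $1/(4kp)\le g\le1/p$. As $(1-p)^{1/p}\ge1/4$, we also have $\beta\ge16^{-k}\tau/2$.

Choose $\eta=144\epsilon/\beta=O(\epsilon/\tau)$. Then $\theta=O(1/C)$. For large enough $C$, the expectation in Lemma 8 is at most $\eta/432$. By Markov's inequality, the sum of these errors over all $A$ is at most $\eta N/72$ with probability at least $5/6$.

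Run an interaction algorithm on $V_w$, and substitute its estimates into $\Sigma_A/(2^{k-1}\beta)$ to obtain $\hat w_A$. When it succeeds, this adds an error of at most $2\epsilon/\beta=\eta/72$ to each coordinate. So $\|\hat w-w\|_1\le\eta N/36$ with probability at least $2/3-1/6=1/2$. Lemma 7 and (4) give
$$\mathsf Q_\rho(n,\epsilon)\ge\frac N{4\eta\omega}=\Omega\Big(\frac{\tau}{p^k\epsilon}\cdot\frac{m_0^{(k-1)/2}}{\sqrt{\log(1/p)}}\Big).$$
Taking the supremum over $p$ proves the first bound. Taking $p=1/2$, where $\tau=1$, proves the second. ∎

## 7 Examples

### 7.1 The Standard Indices

**Corollary 1.** For $n\ge2k$ and $\epsilon$ below a constant depending on $k$, the bounds in Table 2 hold.

**Table 2. Complexity comparison.**

| Index | Quantum queries | Classical queries |
|---|---|---|
| Banzhaf, Faith-Shap | $\tilde\Theta(\min\{n^{(k-1)/2}/\epsilon,\ \epsilon^{-2+1/k}\})$ | $\tilde\Theta(\epsilon^{-2})$ |
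| Shapley, Shapley–Taylor | $\tilde\Theta(\min\{n^{k-1}/\epsilon,\ \epsilon^{-k}\})$ | $\tilde O(\min\{n^{k-2}/\epsilon^2,\ \epsilon^{-k}\})$ |

In the second row, both complexities are $\tilde\Theta(\epsilon^{-k})$ when $n\ge1/\epsilon$.

*Proof.* We evaluate the bounds in Proposition 1 and Theorems 2 and 3. For Banzhaf, only $p=1/2$ is admissible.

If $\tau(p)=\Theta(p^a)$, the admissible values run from $\Theta(\max\{1/n,\epsilon^{1/a}\})$ to $1/2$. Up to constants, the quantum and classical terms are
$$\epsilon^{-1}p^{a-k}\min\{np,\ p^{2a/k}\epsilon^{-2/k}\}^{(k-1)/2}\quad\text{and}\quad\epsilon^{-2}p^{2a-k}.\tag{5}$$
Faith-Shap has $a=k$, so both terms increase with $p$. Shapley and Shapley–Taylor have $a=1$, so both terms are non-increasing. At the smallest admissible $p$, the minimum in (5) is $\Theta(1)$. ∎

The beta family shows where the speedup disappears.

**Corollary 2.** Fix $0<a\le b$ and let $\rho=\mathrm{Beta}(a,b)$. For sufficiently small $\epsilon$ and $n\ge\epsilon^{-\max\{1/a,\,2/k\}}$,
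$$\mathsf Q_\rho=\tilde\Theta\big(\epsilon^{-\max\{k/a,\ 2-1/k\}}\big),\qquad\mathsf C_\rho=\tilde\Theta\big(\epsilon^{-\max\{k/a,\ 2\}}\big),$$
with constants depending on $a,b,k$. The quantum exponent is smaller exactly when $a>k/2$.

*Proof.* Here $\tau(p)=\Theta(p^a)$. Replacing the minimum in (5) by its second argument gives an upper bound. Both terms are then powers of $p$, and so are largest at an endpoint. At $p=\Theta(\epsilon^{1/a})$, both are $\Theta(\epsilon^{-k/a})$. At $p=1/2$, they are $\Theta(\epsilon^{-2+1/k})$ and $\Theta(\epsilon^{-2})$.

By the assumption on $n$, the replacement loses only a constant factor at these endpoints. The classical lower bound follows from Proposition 1 and $\mathsf C_\rho\ge\mathsf Q_\rho$. ∎

### 7.2 Binary Classifiers

The lower bounds do not come from the noise in a query. With enough players, they hold for $\{0,1\}$-valued games, such as the classifier games of [5], where one query returns the exact value.

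**Proposition 2.** There is a constant $C'$, depending only on $k$, with the following property. If
$$\sum_{S\subseteq F\setminus T}\gamma_\rho(|S|)^2\le\frac{\epsilon^2}{C'\log n},$$
then accuracy $\epsilon$ on $\{0,1\}$-valued games requires $\Omega(\mathsf Q_\rho(n,2\epsilon))$ quantum queries and $\Omega(\mathsf C_\rho(n,2\epsilon))$ classical queries.

*Proof.* See Appendix D. ∎

The sum equals $2^{k-n}$ for Banzhaf. When $\rho$ has bounded density, it is $O\big(n^{-2}\sum_s\binom{n-k}s^{-1}\big)=O(n^{-2})$. Thus Table 2 also holds for binary games once $n$ exceeds a constant times $\log(1/\epsilon)$ for Banzhaf, or a constant times $\epsilon^{-1}\log(1/\epsilon)$ for the other three indices. In that range, the Banzhaf entry is also the query complexity of estimating all degree-$k$ Fourier coefficients of a Boolean function.

## 8 Related Work

Burge, Barbeau and Garcia-Alfaro [5] supply our oracle model and our starting question. Their estimator has since been applied to graph neural networks [12]. Both works concern the values of individual players. Classical estimators that reuse samples across interactions include SHAP-IQ [13], and Proposition 1 is a routine bound of that kind.

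The strongest general tools for many expectations at once are multivariate quantum mean estimators [14, 15], which build on gradient estimation [8, 16]. Applied to the estimator of Proposition 1, they give $\tilde O(n^{k/2}/\epsilon)$ queries for Banzhaf interactions. This is no better than sampling once $n\ge\epsilon^{-2/k}$. Theorem 1 saves a factor of $\sqrt n$ below that point and keeps a speedup above it. In the second row of Table 2, mean estimation and sampling already give the upper bound, and our contribution is the lower bound. Zhang and Shao [17] study quantum Hessian estimation under different smoothness and access assumptions.

Several ingredients of our algorithm have precedents. Isolating one degree by a signed average of noise operators goes back to work on the Rademacher projection; see Pisier [11]. Random single-qubit measurements are the basis of classical shadows [18]. Jiang et al. [19] estimate all first-order marginals of a submodular function by measuring phase states at random frequencies, which is the closest precedent for Lemma 5. Subtracting the current estimate and evolving for longer is standard in Hamiltonian learning [20]. The exponent $2-1/k$ arises from balancing the row norms against the number of large rows.

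Lemma 7 combines the time–frequency concentration bound of Donoho and Stark [21] with Urysohn's inequality. Chen and Li [22] prove related dimension-dependent lower bounds for Hamiltonian learning. The simulation in Appendix D is the purified-oracle idea of Zhandry [23].

## 9 Conclusion

For bounded games and fixed $k\ge2$, the function $\Gamma_\rho$ gives the quantum query cost of a complete order-$k$ explanation, up to polylogarithmic factors and a constant factor in the accuracy. With many features, no index in this family keeps the $1/\epsilon$ rate of a single Shapley value. The best possible rate is $\epsilon^{-2+1/k}$. Banzhaf and Faith-Shap attain it, while Shapley and Shapley–Taylor interactions gain at most polylogarithmic factors over sampling.

Our hard games are not monotonic, and monotonic games may admit better bounds. The gate complexity and the exact logarithmic factors also remain open.

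## Appendix A. Reduction to One Range of Coalition Sizes

*Proof of Lemma 1.* The derived game $V^c(S)=V(F\setminus S)$ satisfies $I_x(V^c,T)=(-1)^kI_{1-x}(V,T)$. The part of $\rho$ on $(1/2,1]$ can therefore be reflected and treated like the part on $[0,1/2]$.

Let $\ell$ be the least positive integer with $2^{-\ell}<2/n$ or $\tau(2^{-\ell})<\epsilon'$. Then $2\le\ell\le\log_2n$. Split $[0,1/2]$ into the end piece $[0,2^{-\ell}]$ and the pieces $(p/2,p]$ with $p=2^{-1},\dots,2^{1-\ell}$. Each of these $p$ is $\epsilon'$-admissible.

For the piece $(p/2,p]$, define
$$W(S)=\frac1{\tau(p)}\int_{(p/2,p]}\Big(\frac p{2x}\Big)^k\,\mathbb E_{L\sim\mu_{x/p}}V(S\cap L)\,d\rho(x).$$
This is a derived game, because the piece has mass at most $\tau(p)$ and $p/(2x)\le1$. The inner expectation has multilinear extension $z\mapsto\bar V(xz/p)$. The chain rule gives
$$\int_{(p/2,p]}I_x(V,T)\,d\rho(x)=2^k\tau(p)\,I_p(W,T).$$
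Task (a) thus estimates this contribution within $2^k\tau(p)\eta=\epsilon/(4\log_2n)$.

If $\tau(2^{-\ell})<\epsilon'$, discard both end pieces. Since $|I_x|\le2^{k-1}$, this costs at most $\epsilon/4$. Otherwise, $p=2^{-\ell}<2/n$ is admissible. Normalizing $\rho$ on an end piece of positive mass then gives task (b), with error contribution at most $\tau(p)\eta$.

There are at most $2\log_2n$ pieces, so the total error is less than $\epsilon$. ∎

## Appendix B. Complexity and Error Analysis

We analyze the exact states $|\psi_t\rangle$. Only polynomially many copies are used, so the preparation errors have a negligible effect on the joint law of the outcomes.

### B.1 Step 1

*Proof of Lemma 4.* Draw $t$ uniformly from $[0,4/r]$, prepare $|\psi_t\rangle$, and measure $X$ on every qubit. Write $\mathrm{sinc}\,z=(\sin z)/z$. By (2), the $i$th outcome has mean $1-\kappa_i$, where
$$\kappa_i=\mathbb E_x\big[1-\mathrm{sinc}(4R_i(x)/r)\big].$$
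We have $0\le1-\mathrm{sinc}\,z\le z^2/6$ and $\sum_i\|R_i\|_2^2\le k$. Hence $\sum_i\kappa_i\le3k/r^2$.

Suppose that $\|R_i\|_2\ge r$. Fact 2 and the Paley–Zygmund inequality give
$$\Pr[|R_i|\ge r/2]\ge\tfrac9{16}\,9^{-(k-1)}\ge4\cdot9^{-k}.$$
On this event, $1-\mathrm{sinc}(4R_i/r)\ge1/2$. So $\kappa_i\ge2\cdot9^{-k}$.

With $O(\log(n/\epsilon))$ copies, estimate every $\kappa_i$ within $\frac12\,9^{-k}$. Let $H$ contain the players whose estimate is at least $\frac32\,9^{-k}$. Every large row is included. Every member has $\kappa_i\ge9^{-k}$, so $|H|\le3k9^k/r^2$. Each copy costs $\tilde O(1/r)$ queries. ∎

### B.2 Steps 2 and 3

*Proof of Lemma 5.* By Fact 2, there is a known $B$ with $r\le B=\tilde O(r)$ such that $\Pr[|R_i|>B]\le\zeta$ whenever $\|R_i\|_2\le r$, where $\zeta$ is negligible.

We undo the sine in (2) with the measure $\nu_1$ of Lemma 2. Let
$$s(z)=B\int\sin(\lambda z/B)\,d\nu_1(\lambda).$$
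Then $|s(z)|\le B\|\nu_1\|$ for every $z$. For $|z|\le B$, Taylor's theorem gives $|s(z)-z|\le B\|\nu_1\|2^{-D}$. For a row of norm at most $r$, it follows that
$$\mathbb E_x|s(R_i)-R_i|\le B\|\nu_1\|(2^{-D}+\zeta)+r\sqrt\zeta\le\delta/2.\tag{6}$$

Draw $\lambda$ from $|\nu_1|/\|\nu_1\|$, let $\sigma$ be the sign of its mass, and prepare $|\psi_{\lambda/B}\rangle$. On each qubit, measure $Y$ or $Z$, chosen independently and uniformly.

For the pair $(i,T)$, record zero unless $Y$ was measured at $i$ and $Z$ on all of $T\setminus\{i\}$. In that case, record $2^kB\|\nu_1\|\sigma$ times the product of these $k$ outcomes. By (2), the record has mean $\mathbb E_x[x^{T\setminus\{i\}}s(R_i)]$. By (6), this is within $\delta/2$ of $c_T-\tilde c_T$.

The records are bounded by $\tilde O(r)$. By Hoeffding's inequality and a union bound, $\tilde O(r^2/\delta^2)$ copies estimate all their means within $\delta/2$. Each copy costs $\tilde O(1+1/r)$ queries. ∎

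## Appendix C. Interactions of the Hard Games

*Proof of Lemma 8.* A function $q$ that is affine in each of two variables satisfies $(\partial_1-\partial_2)q(x,x)=q(1,0)-q(0,1)$. Applying this to each pair in $A$ gives
$$\Sigma_A=\int\mathbb E_S\sum_ss^A\,V_w\big(S\cup\{j^{s_j}:j\in A\}\big)\,d\rho(x),$$
where $S$ has law $\mu_x$ on the players outside those pairs.

If $S$ meets the group of some $j\in A$, that group has at least two members in the enlarged coalition. The value then does not depend on $s_j$, and the signed sum vanishes. The complementary event has probability $(1-x)^{2k(g-1)}$, and on it $y_j=s_j$ for all $j\in A$. Writing $P_w(y)=\sum_{A'}w_{A'}y^{A'}$, we obtain
$$\frac{\Sigma_A}{2^{k-1}\beta}=\mathbb E_y\,\mathbb E_s\big[s^Ah(P_w(s,y))\big]=\mathbb E_y\,\mathbb E_z\big[\partial_A(h\circ P_w)(z,y)\big].$$
Here $y$ lists the coordinates outside $A$, and its law does not depend on $w$. The variable $s$ is uniform on $\{\pm1\}^A$, and $z$ is uniform on $[-1,1]^A$. The second equality is the fundamental theorem of calculus in each coordinate.

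Fix $(z,y)$. It has at most $m$ nonzero coordinates, each of absolute value at most one. For $L\subseteq A$, the number $\partial_LP_w(z,y)$ is thus a combination of at most $m^{k-|L|}$ coordinates of $w$, with coefficients in $[-1,1]$. These coordinates are independent and symmetric, with $L^k$ norm $O(\eta)$. Khintchine's and Minkowski's inequalities give
$$\|\partial_LP_w(z,y)\|_{L^k}=O\big(\eta m^{(k-|L|)/2}\big)=O\big(\theta m^{-|L|/2}\big).\tag{7}$$

Since $\partial_AP_w=w_A$, the chain rule yields
$$\partial_A(h\circ P_w)-w_A=(h'(P_w)-1)\,w_A+\sum_{|\Pi|\ge2}h^{(|\Pi|)}(P_w)\prod_{L\in\Pi}\partial_LP_w,$$
where $\Pi$ ranges over the partitions of $A$.

Every derivative of $h$ is bounded, and $h'(0)=1$. The first term is therefore $O(|P_w||w_A|)$. By (7) and Cauchy–Schwarz, its expected absolute value is $O(\theta\eta)$. By (7) and Hölder's inequality, the term for $\Pi$ has expected absolute value $O(\theta^{|\Pi|}m^{-k/2})=O(\theta\eta)$. Averaging over $(z,y)$ completes the proof. ∎

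## Appendix D. Rounding to Binary Games

*Proof of Proposition 2.* Given $V$, let $V'$ be a random binary game whose values are independent, with $\mathbb EV'(S)=V(S)$. Each $I_\rho(V',T)$ is a linear form in these bits. Its squared coefficients sum to $2^k\sum_S\gamma_\rho(|S|)^2$. For large enough $C'$, Hoeffding's inequality and a union bound show that all indices of $V'$ are within $\epsilon$ of those of $V$, with probability at least $0.9$.

An algorithm for binary games, amplified to success probability $0.9$ and run on $V'$, therefore estimates the indices of $V$ within $2\epsilon$ with probability at least $0.8$. It remains to simulate queries to $V'$. Classically, draw each bit when it is first requested and store it.

In the quantum case, keep a table with one qubit for each coalition. Let $M_S$ be the rotation that $U_V$ applies at $S$, and let $M=\bigotimes_SM_S$. Start the table in the state $M|0\rangle$, and answer a query at $S$ by a gate controlled on the table qubit for $S$. The output then has the same law as it has on $V'$.

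Now conjugate the computation by $M$. The table starts in $|0\rangle$, and the algorithm's own gates are unchanged. A query at $S$ becomes $M_S$ on one table qubit, then the controlled gate, then $M_S^\dagger$. Swapping that qubit into the utility register, controlled by $S$, implements this with two queries to $U_V$. ∎
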